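# Keep the First Points: The Optimal Phase Transition of Two-Class Data Stream Clustering From Inner Products

Claude

*Autonomous unpublished manuscript*

## Abstract

A stream of $n$ points from the balanced mixture $\mathcal N(\pm\mu,I_p)$ must be clustered by a learner that holds at most $L$ of them at a time and sees only inner products between the vectors it holds. We determine the phase transition of this problem, optimized over all estimators and all memory management policies, including those that adapt to the data. Let $n/p\to\alpha$ and $L/p\to\ell$ with $0<\ell<\min(1,\alpha)$, and let $\theta=\|\mu\|^2$ be fixed and known. Beating a random guess is possible if

$$\Theta=\ell\theta^2+(\alpha-\ell)\,\frac{\ell\,\theta^2(1+\theta)^2}{(1+\ell\theta)^2}$$

exceeds $1$, and impossible if $\Theta<1$. Impossibility persists when the learner also maintains $o(p)$ linear combinations of the data. The transition is attained by a spectral method that stores the first $L$ points and never replaces them.

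## 1. Introduction

A kernel method running on a data stream can compare two points only while both are in memory. Its choice of what to discard therefore decides which entries of the Gram matrix will ever be known. To understand the cost of limited memory, one must optimize this choice together with the estimator.

Lebeau, Couillet and Chatelain (2022) analyze the sliding window, which keeps the most recent points and produces a banded kernel matrix. Under a circulant approximation, they compute the phase transition of spectral clustering on that matrix. They leave information-theoretic optimality open. In their Remark 4.1 they also consider other memory policies, and report that retaining older points yields no further information.

Without memory constraints, the transition lies at $\alpha\theta^2=1$ (Banks et al., 2018). Streaming algorithms that update a few vectors are studied by Mitliagkas et al. (2013) and Raghunathan et al. (2017), and Dey (2026) locates the transition of Oja's algorithm at $n$ of order $p\log p$. Lower bounds for mixtures and related models are given by Dudeja & Hsu (2024), Garg et al. (2026) and Pensia et al. (2026). These bounds count bits and allow any use of them, but they do not locate a transition when $n$, $p$ and $L$ are proportional.

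Clustering from a fixed set of landmarks goes back to the Nyström method (Fowlkes et al., 2004). Yun et al. (2014) study community detection from a subset of columns of an adjacency matrix. Gram matrices bring an additional difficulty because their entries are dependent, in a way that varies with the pattern observed (Brennan et al., 2021).

This article solves the joint optimization over policy and estimator for two balanced Gaussian classes, in the proportional regime with $\ell<\min(1,\alpha)$. Its contributions are the following.

- Among block schedules fixed in advance, keeping the first points maximizes the divergence between the observed kernel entries and pure noise, up to explicit corrections. This holds at every signal strength (Theorem 3.1).
- If $\Theta<1$, no learner using inner products, $L$ stored points and $o(p)$ further vectors beats a random guess, whatever its policy and computing power (Theorem 3.2).
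- If $\Theta>1$ and $\theta$ is known, a spectral method using the first $L$ points succeeds. We compute its error rate (Theorem 4.1).

Section 2 sets up the model and a rotated version of it. Section 3 states the main results. Section 4 presents the algorithm and compares it with spectral clustering on the sliding window. Section 5 concludes.

**Proofs.** The proofs are collected in appendices A to D.

## 2. Online learning model and problem setting

### 2.1. General framework

**Assumption 2.1** (Data). The points are $x_t=y_t\mu+z_t$ for $1\le t\le n$. The labels $y_t$ are uniform on $\{\pm1\}$, the $z_t$ are $\mathcal N(0,I_p)$, and all are independent.

**Assumption 2.2** (Growth rates). As $p\to\infty$, the number $\theta=\|\mu\|^2>0$ is fixed, $n/p\to\alpha<\infty$, and $L/p\to\ell$ with $0<\ell<\min(1,\alpha)$.

In the notation of Lebeau et al. (2022), $\alpha=1/c$ and $\ell=\varepsilon/(2c)$.

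**Definition 2.3** (Learner). Between arrivals, an *$(L,r)$-learner* holds at most $L$ past points, called its *cache*, and $r$ *working vectors*, initially zero. When $x_t$ arrives, all inner products among $x_t$ and the vectors held are appended to a *record*. The learner then replaces each working vector by a linear combination of the vectors present, and chooses which points to keep. After time $n$ it outputs $\hat y\in\{\pm1\}^n$. Every decision is a measurable function of the current record and of independent randomness.

*Remark 2.4* (Scope). The size of the record and the amount of computation are unrestricted. The sliding window is a learner with $r=0$. Working vectors can represent centroids, Oja iterates or a small sketch. The learner cannot read coordinates, since it could then copy the whole stream into its record.

Four constants recur below:

$$\beta_0=\ell\theta,\qquad \beta_1=\frac{\ell\theta(1+\theta)}{1+\ell\theta},\qquad c_0=\frac1\ell,\qquad c_1=\frac{\alpha-\ell}{\ell}.$$

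With this notation, $\Theta=c_0\beta_0^2+c_1\beta_1^2$.

### 2.2. Schedules and the rotated model

Write $X_A$ for the matrix with columns $x_t$, $t\in A$, and $\Pi_V$ for the orthogonal projector on $V$.

A *schedule* cuts the stream into consecutive blocks $B_0,\dots,B_J$ and fixes in advance sets

$$A_k\subset A_{k-1}\cup B_k,\qquad |A_k|=L\quad(0\le k\le J),\qquad A_{-1}=\emptyset .$$

Here $A_k$ is the cache after block $k$. The *graph* of the schedule is the union of the cliques on the sets $A_{k-1}\cup B_k$. The schedule is *anchored* if $A_k=B_0$ for all $k$. The points of $B_0$ are then called *anchors*.

A *block policy* instead chooses $A_k$ as a function of the blocks $0,\dots,k$. It also chooses an $L$-dimensional subspace $V_k$ with

$$\|\Pi_{V_k}-\Pi_{\operatorname{span}X_{A_k}}\|_F^2\le 2r. \tag{1}$$

For a schedule we take $r=0$, so that $V_k=\operatorname{span}X_{A_k}$.

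In the *rotated model*, $\mu_0$ is uniform on the sphere of radius $\sqrt\theta$, and

$$x_t=y_t\mu_k+z_t\quad(t\in B_k),\qquad \mu_{k+1}=O_k\mu_k .$$

Given the past, $O_k$ is Haar distributed among the orthogonal maps that fix $V_k$ pointwise.

A learner whose vectors lie in $V_k$ cannot notice this rotation (Lemma A.5). We may therefore prove impossibility in the rotated model, even for an observer who sees the whole matrix $X$. Rotating unexplored directions is a classical device in oracle complexity (Nemirovsky & Yudin, 1983).

## 3. Main results

### 3.1. Comparison of memory policies

Attach a point of the mixture to each vertex of a finite graph $\mathcal G$. Observe $x_i^\top x_j$ whenever $i=j$ or $ij$ is an edge. Let $D(\mathcal G)$ be the Kullback–Leibler divergence of the law of these observations from their law when $\mu=0$.

**Theorem 3.1** (Anchored schedules are extremal). *Let $\mathcal G$ be the graph of a schedule with $n$ points and blocks $B_0,\dots,B_J$, and let $M\ge1$ be an integer. Let $\mathcal G^\star$ be the graph of the anchored schedule with $|B_0|+(J+1)M$ anchors followed by $B_1,\dots,B_J$. Under Assumption 2.1, for all $p$ and $\theta$,*

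$$D(\mathcal G)\le D(\mathcal G^\star)+\frac{\theta\, n\,(n+(J+1)M)}{2M^2}.$$

*Proof.* See appendix B. □

For fixed $J$ and $M$ of order $n^{2/3}$, both the additive term and the number of extra anchors are $o(n)$.

The proof moves edges from a younger point to an older one. This is the transformation of Kelmans (1981), which is known not to decrease the spectral radius of a graph (Csikvári, 2009). We control its effect on $D$ by adding a random number of auxiliary points, in the spirit of the pinning argument of Montanari (2008).

### 3.2. Phase transition

**Theorem 3.2** (Optimal phase transition). *Let Assumptions 2.1 and 2.2 hold.*

1. *If $\Theta<1$ and $r=o(p)$, every sequence of $(L,r)$-learners satisfies $\frac1n\mathbb E|\hat y^\top y|\to0$.*
2. *If $\Theta>1$, there is a polynomial-time $(L,0)$-learner, given $\theta$, for which $\frac1n|\hat y^\top y|$ converges in probability to a positive constant.*

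*Proof.* See appendix C for the first part. The second follows from Theorem 4.1. □

Since $\Theta$ increases from $0$ to $\infty$ with $\theta$, there is a single critical signal strength.

The two terms of $\Theta$ have a simple meaning. In the span of the anchors, the signal has squared norm close to $\beta_1$. Each of the $n-L$ later points is therefore an $L$-dimensional sample with spike $\beta_1$. The Gram matrix of the anchors acts as $p$ further samples, with spike $\beta_0$ in the same direction (Lemma A.4). Each group contributes its sample-to-dimension ratio times its squared spike.

### 3.3. Discussion on adaptive policies

Theorem 3.1 uses the exchangeability of the points, which an adaptive policy destroys. A union bound does not repair this, because the policy chooses among exponentially many schedules.

We use a blowing-up argument instead (Ahlswede et al., 1976). If the policy succeeds, it selects some successful schedule on a set of data matrices of probability at least $e^{-Cp}$. A typical matrix then lies within Frobenius distance $O(\sqrt p)$ of that set. A perturbation of this size is significant in only boundedly many directions. As long as the signal cannot be estimated, it is nearly orthogonal to those directions, so the perturbation changes the log-likelihood by $o(p)$.

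The first success of an adaptive policy thus gives a fixed schedule that succeeds with probability $e^{-o(p)}$. We show that fixed schedules succeed with exponentially small probability when $\Theta<1$.

## 4. Online spectral clustering with anchors

### 4.1. Performance vs. cost trade-off

Theorem 3.2 has three direct consequences.

- For fixed $\theta$ and large $\alpha$, the critical cache size satisfies $\ell\sim1/\big(\alpha\theta^2(1+\theta)^2\big)$. A stream twice as long needs about half the cache.
- For $\alpha>1$, we have $\Theta\to\alpha\theta^2$ as $\ell\to1$. A cache of $p$ points therefore reaches the offline threshold.
- As $\ell\to0$, we have $\Theta\to0$. A learner holding $o(p)$ vectors in total fails for every fixed $\alpha$ and $\theta$.

For comparison, let $\psi_k$ be the eigenvalues of the circulant mask of the sliding window. By Theorem 3.3 of Lebeau et al. (2022), the dominant eigenvector is informative only if

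$$\frac pn\sum_k\frac{\psi_k^2}{((1+\theta)\psi_0-\psi_k)^2}<1 .$$

We have $|\psi_k|\le\psi_0=2L-1$ and $\sum_k\psi_k^2=n\psi_0$. Their condition thus forces $2L-1>p/(2+\theta)^2$, however long the stream is. For $\alpha=100$ and $\ell=0.01$, their method needs $\theta>5$, whereas the optimal threshold is $\theta\approx0.62$.

### 4.2. Online clustering algorithm

Set $w_i=\beta_i/(1+\beta_i)$ for $i=0,1$.

**Algorithm 1** (Anchored spectral clustering)

1. Store $X_0=[x_1,\dots,x_L]$ and compute $K_0=X_0^\top X_0$.
2. For each $t>L$, record $\xi_t=K_0^{-1/2}X_0^\top x_t$ and discard $x_t$.
3. Compute a top unit eigenvector $\hat u$ of $\;w_0K_0+w_1\sum_{t>L}\xi_t\xi_t^\top$.
4. Output $\hat y_t=\operatorname{sign}(\hat u^\top\xi_t)$ for $t>L$, and $\hat y_t=1$ for $t\le L$.

The algorithm stores $O(Lp+Ln)$ numbers, as the sliding window does. Step 2 is the Nyström embedding. Step 3 is a weighted PCA of the kind optimized by Hong et al. (2023) for samples of unequal quality.

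Let $\gamma_i(g)=gw_i/(1-gw_i)$, and let $\mathcal Q$ be the standard Gaussian tail function.

**Theorem 4.1** (Classification error). *Let Assumptions 2.1 and 2.2 hold with $\Theta>1$. The equation $\sum_ic_i\beta_i\gamma_i(g)=1$ has a unique solution $g\in(0,1)$. At this solution,*

$$q=\frac{1-\sum_ic_i\gamma_i^2}{\sum_ic_i\beta_i\gamma_i(1+\gamma_i)}>0 .$$

*Up to a global sign, the fraction of the points $t>L$ misclassified by Algorithm 1 converges in probability to $\mathcal Q(\sqrt{q\beta_1})<1/2$.*

*Proof.* See appendix D. □

The anchors contribute $o(n)$ to $\hat y^\top y$, so this proves the second part of Theorem 3.2.

## 5. Concluding remarks

For two balanced Gaussian classes observed through inner products, the best phase transition available with $L$ stored points has a closed form. It is reached without ever updating the cache, and neither adaptivity nor a sketch of rank $o(p)$ improves it.

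The optimality proved here concerns the location of the transition. We do not determine the best error rate above it, the behavior at $\Theta=1$, or the threshold of the best estimator on the sliding window itself. Mixtures with more classes, and learners with a number of working vectors proportional to $p$, are also outside the scope of the theorem.

## A. Toolbox

We write $\mathbb P_0$ and $\mathbb E_0$ for probability and expectation when $X$ is standard Gaussian.

### A.1. Useful results

**Proposition A.1** (Ledoux, 2001). *If $\mathbb P_0(\mathcal S)\ge e^{-a}$, then $\mathbb P_0(\operatorname{dist}_F(X,\mathcal S)>\sqrt{2a}+t)\le e^{-t^2/2}$ for $t\ge0$. A $K$-Lipschitz function of $X$ exceeds its median by $Kt$ with probability at most $e^{-t^2/2}$.*

**Proposition A.2** (Halko et al., 2011, section 10). *For $X$ of size $p\times n$, we have $\mathbb P_0(\|X\|>\sqrt p+\sqrt n+t)\le e^{-t^2/2}$. For $X$ of size $p\times L$ with $p\ge L+4$, and $t\ge1$,*

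$$\mathbb P_0\Big(s_{\min}(X)\le\frac{p-L+1}{et\sqrt p}\Big)\le t^{-(p-L+1)}.$$

**Proposition A.3** (Silverstein & Choi, 1995; Bai & Silverstein, 1998; Bai et al., 2007). *Let $N$ be standard Gaussian of size $(L-1)\times(n_0+n_1)$, with $n_i/L\to c_i>0$. For $w_0,w_1>0$, put $W=\operatorname{diag}(w_0I_{n_0},w_1I_{n_1})$, $S=W^{1/2}N^\top NW^{1/2}/L$ and*

$$\lambda(g)=\frac1g+\sum_i\frac{c_iw_i}{1-gw_i},\qquad 0<g<\frac1{\max_i w_i}.$$

*If $\lambda'(g)<0$, then almost surely $\limsup\|S\|<\lambda(g)$. Moreover, for deterministic vectors $a,b$ of bounded norm, in probability,*

$$a^\top\big[(\lambda(g)I-S)^{-1}-\lambda(g)^{-1}(I-gW)^{-1}\big]b\to0 .$$

### A.2. The span of the anchors

**Lemma A.4.** *Let $X_0$ consist of $L<p$ points of the mixture, with span $V$. There is an orthonormal basis of $V$ in which $\Pi_V\mu=(0,\dots,0,\nu)$ and $X_0X_0^\top$ has matrix $Y_0Y_0^\top$, with $Y_0\in\mathbb R^{L\times p}$. The last row of $Y_0$ is $(0,\dots,0,\rho)$. Its other rows form a standard Gaussian matrix independent of $(\rho,\nu)$. Moreover $\nu>0$ and*

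$$\frac{\rho^2}p=1+\frac{L\theta}p+O_{\mathbb P}(p^{-1/2}),\qquad \nu^2=\frac{L\theta(1+\theta)}{p+L\theta}+O_{\mathbb P}(p^{-1/2}).$$

*Proof.* Let $v=X_0^\top\mu/\sqrt\theta$, so that $\|v\|^2=L(1+\theta)+O_{\mathbb P}(\sqrt L)$. The part of $X_0$ in $\mu^\perp$ is standard Gaussian and independent of $v$. Multiplying $X_0$ on the right by an orthogonal matrix changes neither $V$ nor $X_0X_0^\top$. We may thus assume $v=(0,\dots,0,\|v\|)$.

The first $L-1$ columns now form a standard Gaussian $(p-1)\times(L-1)$ matrix $Z$ in $\mu^\perp$. The last column is $\|v\|\mu/\sqrt\theta+z_1+z_2$, where $z_1\in\operatorname{span}Z$ and $z_2$ is orthogonal to both $Z$ and $\mu$. Here $\|z_2\|^2\sim\chi^2_{p-L}$.

Put $\rho^2=\|v\|^2+\|z_2\|^2$. Take as basis the columns of $Z(Z^\top Z)^{-1/2}$, followed by $(\|v\|\mu/\sqrt\theta+z_2)/\rho$. The claim holds with first rows $[Z^\top,z_1]$, where $z_1$ is written in this basis, and with $\nu^2=\theta\|v\|^2/\rho^2$. □

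### A.3. Properties of the rotated model

For fixed $X$, let $\pi_X$ be the law of the chain $\boldsymbol\mu=(\mu_k)_k$ driven by the subspaces $V_k(X)$. Define

$$H(X,\boldsymbol\mu)=\sum_k\sum_{t\in B_k}\big(\log\cosh(x_t^\top\mu_k)-\theta/2\big),\qquad \Lambda(X)=\int e^{H(X,\boldsymbol\mu)}\,\pi_X(d\boldsymbol\mu).$$

We use the same notation for any initial sequence of blocks.

**Lemma A.5.**

1. *Suppose each $V_k$ contains the vectors held by a learner at the end of block $k$. Then the labels and the record have the same joint law in the original and rotated models.*
2. *In the rotated model, $(X,\boldsymbol\mu)$ has law $e^{H}\,\pi_X(d\boldsymbol\mu)\,\mathbb P_0(dX)$. With $n$ points, $\mathbb E_0\Lambda^2\le e^{\theta n}$.*
3. *For a schedule with graph $\mathcal G$, we have $D(\mathcal G)=\mathbb E\log\Lambda$. The law of $\Lambda(X)$ in the rotated model equals that of $\Lambda(\mu y^\top+Z)$, for any fixed $\mu$ and $y$ and standard Gaussian $Z$.*

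*Proof.* (1) The noise is rotation invariant. Given the past, the law of the future labels and record therefore depends only on the record and on the joint Gram matrix of $\mu$ and the vectors held. Neither the initial direction of $\mu$ nor the map $O_k$ affects this matrix. Insert the rotations one at a time, in chronological order.

(2) Multiply the conditional densities of the successive blocks. By Jensen's inequality and integration from the last block backwards, $\mathbb E_0\Lambda^2\le\mathbb E_0\int e^{2H}d\pi_X=(\cosh\theta)^n$.

(3) Put $h_t=x_t^\top\mu_k$ for $t\in B_k$. Under $\pi_X$ and given the earlier steps, $\mu_k$ is uniform on

$$\{u:\|u\|^2=\theta,\ X_{A_{k-1}}^\top u=h_{A_{k-1}}\}.$$

The conditional law of $h_{B_k}$ thus depends only on $h_{A_{k-1}}$ and on the Gram matrix of $A_{k-1}\cup B_k$. Hence $\Lambda$ is a function of the entries observed on $\mathcal G$.

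By the argument of (1), these entries have the same law in both models, and $\Lambda$ is their likelihood ratio. Finally, $\Lambda$ is invariant under rotations of $X$ and sign changes of its columns, so $\mu$ and $y$ may be fixed. □

## B. Proof of Theorem 3.1

The quantity $D$ is invariant under graph isomorphism. By data processing, it does not decrease when vertices or edges are added. By data processing and convexity, $0\le D(\mathcal G)\le\theta|\mathcal G|/2$, where $|\mathcal G|$ is the number of vertices.

### B.1. Separating cliques

**Lemma B.1.** *Let $\mathcal G\subset\mathcal G^+$, and partition the vertices of $\mathcal G^+$ into $P,K,F$. Suppose that $K$ is a clique of $\mathcal G$ and that no edge of $\mathcal G^+$ joins $P$ to $F$. Suppose also that $\mathcal G^+$ differs from $\mathcal G$ only by vertices in $F$ and edges meeting $F$. Then, for any set $E$ of edges between $K$ and $P$,*

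$$D(\mathcal G)-D(\mathcal G-E)\le D(\mathcal G^+)-D(\mathcal G^+-E).$$

*Proof.* Under $\mathbb P_0$ and given $X_K$, the Gram matrices of $P\cup K$ and $K\cup F$ are independent. By rotation invariance, their conditional laws depend only on $X_K^\top X_K$. They are therefore independent given $X_K^\top X_K$. This is the hyper Markov property of Dawid & Lauritzen (1993).

Let $O$ be the observations on $\mathcal G-E$, let $S$ be those on $E$, and let $T$ be those added in $\mathcal G^+$. It follows that $S$ and $T$ are independent given $O$ under $\mathbb P_0$. By the chain rule, the right side of the inequality minus the left side equals the mutual information $I(S;T\mid O)$ under the mixture, which is nonnegative. □

### B.2. Exchanging two points

Let the vertices of $\mathcal G$ be partitioned into $P,K,F$, where $K$ is a clique and no edge joins $P$ to $F$. Suppose each vertex of $K$ is either *active*, meaning joined to all of $F$, or *inactive*, meaning joined to none of $F$.

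Let $t\in K$ be active with no neighbor in $P$, and let $j\in K$ be inactive. Form $\tilde{\mathcal G}$ by making $j$ active and $t$ inactive.

A superscript $(a,u)$ indicates that two kinds of active vertices have been added to the clique $K$:

- $a$ *clones*, which have no neighbor in $P$;
- $u$ *universal* vertices, which are joined to everything.

**Lemma B.2.** *If $a$ and $u$ are independent and uniform on $\{0,\dots,M-1\}$, then*

$$\mathbb E\big[D(\mathcal G^{a,u})-D(\tilde{\mathcal G}^{a,u})\big]\le\frac{\theta(|\mathcal G|+2M)}{2M^2}.$$

*Proof.* Let $E$ be the set of edges from $j$ to $P$, and put

$$e(a,u)=D\big((\mathcal G-t)^{a,u}\big)-D\big((\mathcal G-t)^{a,u}-E\big)\ge0 .$$

The vertex $t$ is itself a clone, so

$$D(\mathcal G^{a,u})-D(\mathcal G^{a,u}-E)=e(a+1,u).$$

Apply Lemma B.1 to $(\mathcal G-t)^{a,u}\subset\tilde{\mathcal G}^{a,u}$, counting $t$ as a member of $F$. This gives

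$$D(\tilde{\mathcal G}^{a,u})-D(\tilde{\mathcal G}^{a,u}-E)\ge e(a,u).$$

Exchanging $j$ and $t$ is an isomorphism between $\mathcal G^{a,u}-E$ and $\tilde{\mathcal G}^{a,u}-E$. Subtracting the two displays therefore yields

$$D(\mathcal G^{a,u})-D(\tilde{\mathcal G}^{a,u})\le e(a+1,u)-e(a,u).$$

The average of the right side over $a$ is at most $e(M,u)/M$.

Let $\mathcal H=\mathcal G-t-j$. Making $j$ universal in the first term of $e(M,u)$ and deleting it in the second gives

$$e(M,u)\le D(\mathcal H^{M,u+1})-D(\mathcal H^{M,u}).$$

The average of this over $u$ is at most $D(\mathcal H^{M,M})/M\le\theta(|\mathcal G|+2M)/(2M)$. □

### B.3. Undoing the evictions

Draw $u,a_1,\dots,a_J$ independently and uniformly in $\{0,\dots,M-1\}$. Add $u$ universal vertices to $\mathcal G$. They remain joined to everything and are left out of the description below.

We work backwards from $k=J$. At stage $k$, the graph agrees with $\mathcal G$ on $B_0\cup\dots\cup B_k$. Its other vertices form a set $F_k$, made of the later blocks and the clones added so far. The neighbors in $B_0\cup\dots\cup B_k$ of each vertex of $F_k$ are exactly $A_k$. Two original points of $F_k$ are adjacent only if they share a block. All this holds for $k=J$ with $F_J=\emptyset$.

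For $k\ge1$, take $K=A_{k-1}\cup B_k$ and $F=F_k$, and let $P$ consist of the remaining earlier points. Add $a_k$ clones, which does not decrease $D$.

The vertices of $A_k\cap B_k$ are active and have no neighbor in $P$. Those of $A_{k-1}\setminus A_k$ are inactive, and the two sets have equal size. Exchange them one pair at a time. Apply Lemma B.2 conditionally on $a_{k+1},\dots,a_J$. Each exchange lowers the expected value of $D$ by at most $\theta(n+(J+1)M)/(2M^2)$.

The active original points now form $A_{k-1}$. The description thus holds at stage $k-1$, where $F_{k-1}$ consists of $F_k$, $B_k$ and the new clones.

There are at most $n$ exchanges in total. At stage $0$, declare $B_0$, the clones and the universal vertices to be anchors. The resulting graph is contained in a copy of $\mathcal G^\star$, which proves the theorem. □

## C. Proof of the first part of Theorem 3.2

### C.1. Preparation

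Assume $\Theta<1$. Choose $\eta>0$ and then $\delta>0$ small enough that, with $\ell'=\ell+2\delta$ and $\beta_1'=\ell'\theta(1+\theta)/(1+\ell'\theta)$,

$$\ell'\theta^2+(1+\eta)(\alpha-\ell+2\delta)\frac{\beta_1'^2}{\ell'}<1,\qquad 4\delta(1+1/\eta)\theta^2<1-\ell'. \tag{2}$$

We may fix the learner's randomness and assume $r\ge1$. Let $B_0$ be the first $L+r$ points. Cut the rest into a fixed number $J$ of blocks of size at most $\delta p$.

After block $k$, enlarge the learner's cache to a set $A_k\subset A_{k-1}\cup B_k$ of size $L+r$. Choose a subspace $V_k$ of dimension $L+r$ containing the working vectors and $L$ points of $A_k$, among them the actual cache. Then (1) holds.

We now rename $L+r$ as $L$, which leaves $\ell$ unchanged. By Lemma A.5, it suffices to treat this block policy in the rotated model, with $\hat y$ an arbitrary function of $X$.

Call a schedule *admissible* if its blocks are $B_0,\dots,B_k$ for some $k\le J$, where one block may be enlarged by $\lfloor\delta p\rfloor$ points. Below, constants $C$ do not depend on $p$ or on the schedule.

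Let $\Omega$ be the set of data matrices with $\|X\|\le C_0\sqrt p$ and $s_{\min}(X_A)\ge\sqrt p/C_0$ for all sets $A$ of size $L$. By Proposition A.2 and a union bound, $\mathbb P_0(\Omega^c)\le e^{-ap}$, where $a$ is as large as we wish when $C_0$ is large. Using Cauchy–Schwarz and Lemma A.5, fix $C_0$ so that $\Omega^c$ has probability at most $e^{-p}$ under $\mathbb P_0$, in the rotated model, and for $X=\mu y^\top+Z$.

**Lemma C.1** (Coupling). *Let $X,X'\in\Omega$ be two values of the blocks $0,\dots,k$. Let $A_j,V_j$ be the choices of a block policy on $X$, and put $V_j'=\operatorname{span}X'_{A_j}$. There is a positive semidefinite matrix $\Delta$ with*

$$\|\Delta\|\le C,\qquad \operatorname{tr}\Delta\le C\big(\|X-X'\|_F^2/p+r\big),$$

*and a coupling of the chains $\boldsymbol\mu,\boldsymbol\mu'$ driven by $(V_j)$ and $(V_j')$, such that*

$$\max_{j\le k+1}\|\mu_j-\mu_j'\|\le Cd,\qquad |H(X,\boldsymbol\mu)-H(X',\boldsymbol\mu')|\le Cpd,\qquad d^2:=\sum_{j\le k+1}\mu_j^\top\Delta\mu_j .$$

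*Proof.* Let $\Pi$ and $\Pi'$ project on the spans of $X_A$ and $X'_A$, where $|A|=L$. Then

$$\|\Pi-\Pi'\|_F=\sqrt2\,\|(I-\Pi')(X_A-X_A')X_A^{+}\|_F\le C\|X-X'\|_F/\sqrt p .$$

Rotating through the principal angles gives an orthogonal $U_j$ with $U_jV_j=V_j'$ and $\|U_j-I\|_F\le\sqrt2\|\Pi_{V_j}-\Pi_{V_j'}\|_F$. In view of (1), the matrix

$$\Delta=\frac1p(X-X')(X-X')^\top+\sum_{j\le k}(U_j-I)^\top(U_j-I)$$

satisfies the two stated bounds.

Set $\mu_0'=\mu_0$ and $\mu_{j+1}'=U_jO_jU_j^\top\mu_j'$. This chain has the required law, and

$$\|\mu_{j+1}'-\mu_{j+1}\|\le\|\mu_j'-\mu_j\|+\|(U_j-I)\mu_j\|+\|(U_j-I)\mu_{j+1}\| .$$

Summing proves the first inequality. Since $\log\cosh$ is 1-Lipschitz, the two values of $H$ differ by at most

$$C\sqrt p\sum_j\big(\|(X-X')^\top\mu_j\|+\|X'\|\,\|\mu_j-\mu_j'\|\big)\le Cpd.\qquad\square$$

### C.2. The divergence below the transition

**Proposition C.2.** *Uniformly over admissible schedules, $D(\mathcal G)=o(p)$.*

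*Proof.* Apply Theorem 3.1 with $M=\lceil p^{2/3}\rceil$. By monotonicity, it suffices to treat an anchored schedule with $\lfloor\ell'p\rfloor$ anchors and $m\le(\alpha-\ell+2\delta)p$ other points, in at most $J$ blocks of size at most $2\delta p$. We use a truncated second moment, as in Banks et al. (2018).

In this proof only, $L$ denotes the number of anchors and $\ell=L/p$. Put

$$s=\ell\theta,\qquad \omega=\frac{\ell+s}{1+s},\qquad \zeta=\frac{(1-\ell)s}{(1+s)^2},\qquad \kappa=(1+\eta)\frac mp\,\theta^2\omega^2 .$$

For large $p$, the first condition in (2) gives $\kappa+s^2<\ell$.

Let $X_0$ be the anchors, $R=X_0(X_0^\top X_0)^{-1/2}$ and $u=R^\top\mu_0$. Define $\tilde\Lambda$ as $\Lambda$ with the integral restricted to the shell $|\|u\|^2-\theta\omega|\le p^{-1/4}$. By Lemma A.4, the shell has probability $1-o(1)$ in the rotated model. We show that $\mathbb E_0\tilde\Lambda^2\le e^{o(p)}$. Primes denote a second, independent copy of the chain.

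*The later blocks.* For $k\ge1$ we have $\mu_k=Ru+\sqrt{\theta-\|u\|^2}\,e_k$, where the $e_k$ are independent uniform unit vectors orthogonal to $X_0$. Integrating block $k$ gives

$$\cosh(\mu_k^\top\mu_k')^{|B_k|}\le\exp\Big(\frac{|B_k|}2\big[(1+\eta)(u^\top u')^2+(1+1/\eta)\theta^2(e_k^\top e_k')^2\big]\Big).$$

The even moments of $e_k^\top e_k'$ are at most those of $\mathcal N(0,1/(p-L))$. By the second condition in (2), the factor involving $e_k^\top e_k'$ has mean at most $\sqrt2$. With $y,y'$ independent and uniform in $\{\pm1\}^L$, it follows that

$$\mathbb E_0\tilde\Lambda^2\le2^{J/2}\,\mathbb E\Big[\exp\Big(u^\top R^\top X_0y+u'^\top R^\top X_0y'-L\theta+\tfrac{(1+\eta)m}2(u^\top u')^2\Big);\ u,u'\text{ in the shell}\Big].$$

Here $X_0$ is standard Gaussian. The vectors $u,u'$ are independent of $X_0$ and of each other, with density

$$\frac{\Gamma(p/2)}{(\pi\theta)^{L/2}\,\Gamma((p-L)/2)}\Big(1-\frac{\|u\|^2}\theta\Big)^{(p-L-2)/2}.$$

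By Stirling's formula, this equals $(p/(2\pi e\theta))^{L/2}(1+s)^{-(p-L)/2}e^{o(p)}$ on the shell.

*The anchors.* Fix $b=y^\top y'/L$. Each value has probability at most $e^{-Lb^2/2}$. Split the range of $u^\top u'/(\theta\omega)$ into $O(p^{1/4})$ intervals, each within $o(1)$ of some $a\in[-1,1]$. There are polynomially many pairs $(a,b)$.

Put $u_\pm=(u\pm u')/\sqrt2$ and $y_\pm=(y\pm y')/\sqrt2$. The linear part of the exponent becomes $\sum_\pm u_\pm^\top R^\top X_0y_\pm$, and $\|u_\pm\|^2=\theta\omega(1\pm a)+o(1)$. Since $y_+\perp y_-$, the two variables $\|R^\top X_0y_\pm\|^2=\|X_0y_\pm\|^2$ are independent, with laws $L(1\pm b)\chi^2_p$.

Take bounded $T_\pm>s(1\pm b)$. Bound the indicator of the constraints by

$$\prod_\pm\exp\Big(\frac{pT_\pm}{2\theta}\big[\theta\omega(1\pm a)-\|u_\pm\|^2\big]+o(p)\Big).$$

Integrate this against the linear exponential over $u_\pm\in\mathbb R^L$, and then over $X_0$. The result is

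$$e^{o(p)}\prod_\pm e^{pT_\pm\omega(1\pm a)/2}\Big(\frac{2\pi\theta}{pT_\pm}\Big)^{L/2}\Big(1-\frac{s(1\pm b)}{T_\pm}\Big)^{-p/2}.$$

Choose $T_\pm=s(1\pm b)+e^{\mp\varphi}$, where

$$\sinh\varphi=\tau:=\frac{\omega a-\zeta b}{\omega+\zeta}\in[-1,1].$$

Collecting all factors, the pair $(a,b)$ contributes at most $e^{p\Phi/2+o(p)}$, uniformly, where

$$\Phi=2\omega\,(sab+\cosh\varphi-1-a\tau)+(1-\ell)\log\frac{T_+T_-}{(1+s)^2}-\ell b^2+\kappa a^2 .$$

Now $T_+T_--(1+s)^2=2s(\cosh\varphi-1+b\tau)-s^2b^2$. Using $\log(1+x)\le x$ and $\cosh\varphi-1\le\tau^2/2$,

$$\begin{aligned}\Phi&\le\omega(2sab+\tau^2-2a\tau)+\zeta(\tau^2+2b\tau-sb^2)-\ell b^2+\kappa a^2\\&=(\kappa+s^2-\ell)\,a^2-\frac{\big((\ell+s)b-s(1+s)a\big)^2}{\ell+2s+s^2}\ \le\ 0 .\end{aligned}$$

The equality follows by substituting $\tau$ and using $\omega+\zeta=(\ell+2s+s^2)/(1+s)^2$. Thus $\mathbb E_0\tilde\Lambda^2\le e^{o(p)}$.

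*Removing the truncation.* For $\epsilon>0$, the Cauchy–Schwarz and Markov inequalities give

$$\mathbb P(\Lambda>e^{\epsilon p})\le o(1)+\mathbb E_0\big[\tilde\Lambda;\ \Lambda>e^{\epsilon p}\big]\le o(1)+\big(e^{-\epsilon p}\,\mathbb E_0\tilde\Lambda^2\big)^{1/2}\to0 .$$

Also $\mathbb P(\log\Lambda>x)\le e^{-x}\mathbb E_0\Lambda^2\le e^{Cp-x}$. Hence $\mathbb E\log\Lambda=o(p)$. □

### C.3. An exponential bound for fixed schedules

**Proposition C.3.** *For each $\epsilon>0$ there is $c>0$ such that the following holds for large $p$. For every schedule on $B_0,\dots,B_k$, every $j\le k$, and every rank-$r$ projector $\hat\Pi$ depending on $X$,*

$$\mathbb P(\|\hat\Pi\mu_j\|\ge\epsilon)\le e^{-cp}.$$

*Proof.* Consider first any admissible schedule. Lemma C.1 with $r=0$ shows that $\log\Lambda$ is $C\sqrt p$-Lipschitz on $\Omega$. Extend this restriction to all matrices with the same constant.

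By Lemma A.5, we may evaluate $\Lambda$ at $\mu y^\top+Z$ with $\mu$ and $y$ fixed. Since $\mathbb E(\log\Lambda)_+\le D(\mathcal G)+1=o(p)$, the median of the extension is at most $o(p)$. By Proposition A.1, for each $a>0$ there is $c(a)>0$ such that, for large $p$,

$$\mathbb P(\Lambda>e^{ap})\le e^{-c(a)p}. \tag{3}$$

Now let $\hat e(X)$ be a unit vector computed from the given schedule. Enlarge $B_j$ by $m=\lfloor\delta p\rfloor$ points that are never cached and are not shown to $\hat e$. The new schedule is admissible, and the law of the original variables is unchanged.

Let $\mathcal T$ be the event that the average of $(\hat e^\top x_t)^2$ over the new points exceeds $1+\epsilon^2/8$. The $\chi^2_m$ tail bound gives $\mathbb P_0(\mathcal T)\le e^{-2ap}$ for some $a>0$. Given $|\hat e^\top\mu_j|\ge\epsilon/2$, Chebyshev's inequality shows that $\mathcal T$ has probability at least $1/2$. By (3),

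$$\tfrac12\,\mathbb P(|\hat e^\top\mu_j|\ge\epsilon/2)\le\mathbb P(\mathcal T)\le e^{-c(a)p}+e^{ap}\,\mathbb P_0(\mathcal T).$$

Apply this to each of the at most $5^r=e^{o(p)}$ elements of a $1/2$-net of the unit sphere in the range of $\hat\Pi$. □

### C.4. Adaptive policies

Return to the block policy of section C.1. Put $\Sigma_{j|k}=\mathbb E[\mu_j\mu_j^\top\mid\text{blocks }0,\dots,k]$, and let $\|\Sigma\|_{(r)}$ be the sum of the $r$ largest eigenvalues of $\Sigma$.

**Proposition C.4.** *For all $j\le k\le J$, we have $\mathbb E\|\Sigma_{j|k}\|_{(r)}\to0$.*

*Proof.* This expectation is the maximum of $\mathbb E\|\hat\Pi\mu_j\|^2$ over rank-$r$ projectors depending on the blocks $0,\dots,k$. The case $k=0$ therefore follows from Proposition C.3.

Assume the claim at stage $k$. Since

$$\Sigma_{k+1|k}\preceq\Pi_{V_k}\Sigma_{k|k}\Pi_{V_k}+\frac{\theta}{p-L}I,$$

it also holds for $\Sigma_{k+1|k}$. Write $X$ for the blocks $0,\dots,k$ and $Y$ for block $k+1$.

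Suppose the claim fails at stage $k+1$. Along a subsequence, there are $j\le k+1$, $\epsilon>0$ and projectors $\hat\Pi(X,Y)$ such that the event $\mathcal E=\{\|\hat\Pi\mu_j\|\ge2\epsilon\}$ has probability at least $4\epsilon$.

*Selecting a schedule.* Let $\epsilon_p\to0$ slowly enough, with $\epsilon_p\ge1/p$. Let $\mathcal S$ be the set of $X\in\Omega$ satisfying

$$\mathbb P(\mathcal E\mid X)\ge2\epsilon,\qquad \Lambda(X)\ge1/p,\qquad \max_{i\le k+1}\|\Sigma_{i|k}\|_{(r)}\le\epsilon_p .$$

Conditional quantities are defined pointwise through Lemma A.5. The first condition has probability at least $2\epsilon$, and the others have probability $1-o(1)$. Hence $\mathbb P(\mathcal S)\ge\epsilon$, and Cauchy–Schwarz gives $\mathbb P_0(\mathcal S)\ge\epsilon^2e^{-\theta n}$.

There are at most $2^{nJ}$ sequences $\sigma=(A_0,\dots,A_k)$. For one of them, the subset $\mathcal S_\sigma\subset\mathcal S$ on which the policy chooses $\sigma$ satisfies $\mathbb P_0(\mathcal S_\sigma)\ge e^{-Cp}$.

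By Proposition A.1, there is a set $\mathcal S'\subset\Omega$ with $\mathbb P_0(\mathcal S')\ge1/2$ and the following property. Each $X'\in\mathcal S'$ can be assigned some $X=X(X')\in\mathcal S_\sigma$ with $\|X-X'\|_F\le C\sqrt p$. Choosing $X$ from a countable dense subset of $\mathcal S_\sigma$ makes the assignment measurable.

*Transferring the estimator.* Run the fixed schedule $\sigma$, with data $(X',Y)$. When $X'\in\mathcal S'$, use the estimator $\hat\Pi(X(X'),Y)$.

Fix $X'\in\mathcal S'$ and couple the two chains by Lemma C.1. We have $\|\Delta\|\le C$ and $\operatorname{tr}\Delta\le Cr$, so $\operatorname{tr}(\Delta\Sigma)\le C\|\Sigma\|_{(r)}$ for every $\Sigma\succeq0$. Consequently $\mathbb E[d^2\mid X]\le C\epsilon_p$. For large $p$, the event

$$\mathcal E'=\mathcal E\cap\{d\le\epsilon_p^{1/4}\}\cap\{\|Y\|\le C\sqrt p\}$$

thus satisfies $\mathbb P(\mathcal E'\mid X)\ge\epsilon$.

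On $\mathcal E'$, the two chains differ by $o(1)$, so $\|\hat\Pi\mu_j'\|\ge\epsilon$. Moreover,

$$H((X',Y),\boldsymbol\mu')\ge H((X,Y),\boldsymbol\mu)-o(p).$$

Indeed, Lemma C.1 handles the blocks up to $k$, and the last block contributes at most $\sqrt n\,\|Y\|\,\|\mu_{k+1}-\mu_{k+1}'\|=o(p)$. All these bounds are uniform in $X'$.

By Lemma A.5, the probability that $\|\hat\Pi\mu_j'\|\ge\epsilon$ under the schedule $\sigma$ is therefore at least

$$\begin{aligned}&e^{-o(p)}\int_{\mathcal S'}\mathbb P_0(dX')\iint \mathbf 1_{\mathcal E'}\,e^{H((X,Y),\boldsymbol\mu)}\,\pi_X(d\boldsymbol\mu)\,\mathbb P_0(dY)\\&\qquad=e^{-o(p)}\int_{\mathcal S'}\Lambda(X)\,\mathbb P(\mathcal E'\mid X)\,\mathbb P_0(dX')\ \ge\ \frac{\epsilon}{2p}\,e^{-o(p)} .\end{aligned}$$

This contradicts Proposition C.3. □

### C.5. From the signal to the labels

Let $(\boldsymbol\mu,y)$ and $(\boldsymbol\mu',y')$ be independent draws from the posterior given the whole matrix $X$. By Proposition C.4,

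$$\mathbb E(\mu_k^\top\mu_k')^2=\mathbb E\operatorname{tr}\Sigma_{k|J}^2\le\theta\,\mathbb E\|\Sigma_{k|J}\|_{(r)}\to0 .$$

Take as reference measure $X\sim\mathbb P_0$, two independent chains from $\pi_X$, and independent uniform labels. The joint law of $X$ and the two draws has density

$$\Lambda(X)^{-1}\prod_k\prod_{t\in B_k}\exp\big(x_t^\top(y_t\mu_k+y_t'\mu_k')-\theta\big).$$

Integrating the factor of block $k$ gives $\exp(\mu_k^\top\mu_k'\sum_{t\in B_k}y_ty_t')$. Integrate from the last block backwards, and apply Hoeffding's inequality to the labels. This yields

$$\mathbb P\Big(|y^\top y'|\ge\epsilon n,\ \ \max_k|\mu_k^\top\mu_k'|\le\frac{\epsilon^2}4,\ \ \Lambda\ge\frac1p\Big)\le p\,e^{\epsilon^2n/4}\cdot2e^{-\epsilon^2n/2}\to0 .$$

The last two conditions hold with probability $1-o(1)$, so $\mathbb E(y^\top y')^2=o(n^2)$. For any estimator $\hat y(X)$, we conclude that

$$\mathbb E(\hat y^\top y)^2\le n\,\mathbb E\big\|\mathbb E[yy^\top\mid X]\big\|_F\le n\sqrt{\mathbb E(y^\top y')^2}=o(n^2).\qquad\square$$

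## D. Proof of Theorem 4.1

All limits in this appendix are in probability.

### D.1. The spike

The vector $\xi_t$ lists the coordinates of $\Pi_Vx_t$ in the orthonormal basis $X_0K_0^{-1/2}$ of $V=\operatorname{span}X_0$. In that basis, $X_0X_0^\top$ has matrix $K_0$. The scores $\hat u^\top\xi_t$ do not depend on the basis, so we work in the basis of Lemma A.4.

Put $m=n-L$ and $W=\operatorname{diag}(w_0I_p,w_1I_m)$. The matrix in step 3 becomes $YWY^\top$, with $Y\in\mathbb R^{L\times(p+m)}$. The first $L-1$ rows of $Y$ form a standard Gaussian matrix $N$. The last row is $f=(f_0,f_1)$, where

$$f_0=(0,\dots,0,\rho),\qquad f_1=\nu\,y_{>L}+z,\qquad z\sim\mathcal N(0,I_m).$$

The matrix $N$ is independent of $(f,y_{>L},z)$, and $\|f_i\|^2/L\to c_i(1+\beta_i)$.

Let $S$ and $\lambda(g)$ be as in Proposition A.3. The matrix $YWY^\top/L$ has the same nonzero eigenvalues as $S+W^{1/2}ff^\top W^{1/2}/L$. Its eigenvalues above $\|S\|$ are the solutions of $F_p(\lambda)=1$, where

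$$F_p(\lambda)=\frac1Lf^\top W^{1/2}(\lambda I-S)^{-1}W^{1/2}f$$

is decreasing and convex. Direct differentiation gives $\lambda'(g)=-g^{-2}(1-\sum_ic_i\gamma_i(g)^2)$. Wherever this is negative, Proposition A.3 yields

$$F_p(\lambda(g))\to\frac1{\lambda(g)}\sum_i\frac{c_iw_i(1+\beta_i)}{1-gw_i}=1+\frac{\sum_ic_i\beta_i\gamma_i(g)-1}{g\lambda(g)}. \tag{4}$$

On $[0,1]$, the function $\gamma_i$ increases from $0$ to $\beta_i$. Since $\Theta>1$, the equation $\sum_ic_i\beta_i\gamma_i(g)=1$ has a unique root $g\in(0,1)$. At this root $\gamma_i<\beta_i$, so $\sum_ic_i\gamma_i^2<1$. Thus $q>0$ and $\lambda'(g)<0$.

The limit in (4) crosses $1$ at this root. The top eigenvalue $\hat\lambda$ therefore converges to $\lambda(g)$ and stays separated from $\|S\|$.

### D.2. Alignment and classification error

Choose the sign of $\hat u$ so that its last coordinate $\hat u_L$ is positive. The eigenvector equation gives

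$$W^{1/2}Y^\top\hat u=\hat\lambda\,\hat u_L\,(\hat\lambda I-S)^{-1}W^{1/2}f. \tag{5}$$

Taking squared norms, $\hat u_L^2=1/(\hat\lambda|F_p'(\hat\lambda)|)$. Convexity allows us to differentiate (4), which gives $\hat u_L^2\to q$.

Let $v=(\hat u^\top\xi_t)_{t>L}$. By (5) and Proposition A.3,

$$\frac1Lf_1^\top v\to\frac{\sqrt q\;c_1(1+\beta_1)}{1-gw_1}.$$

Next vary $w_1$ while keeping $w_0$ and the data fixed. The eigenvalue $\hat\lambda$ is convex in $w_1$, with derivative $\|v\|^2/L$. For $w_1$ near its prescribed value, the root $g$ persists and still satisfies $\lambda'(g)<0$, so $\hat\lambda\to\lambda(g)$ remains valid. By convexity, the derivatives converge as well. Implicit differentiation of $\sum_ic_i\beta_i\gamma_i=1$ then gives

$$\frac1L\|v\|^2\to\frac{c_1}{(1-gw_1)^2}+\lambda'(g)\frac{\partial g}{\partial w_1}=\frac{c_1(1+q\beta_1)}{(1-gw_1)^2}.$$

The last two limits show that

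$$(1-gw_1)v=(\sqrt q+o(1))f_1+v^\perp,\qquad v^\perp\perp f_1,\qquad \|v^\perp\|^2/m\to1-q .$$

Given $(f,y_{>L},z)$, the law of $v^\perp$ is invariant under the orthogonal maps of $\mathbb R^m$ that fix $f_1$, because these maps preserve the law of the last $m$ columns of $N$. Hence there is a standard Gaussian vector $z'$, independent of $(y_{>L},z)$, such that

$$\big\|(1-gw_1)v-\sqrt{q\beta_1}\;y_{>L}-\sqrt q\,z-\sqrt{1-q}\,z'\big\|=o_{\mathbb P}(\sqrt m).$$

The vector $\sqrt q\,z+\sqrt{1-q}\,z'$ is standard Gaussian and independent of the labels, and the remainder changes only $o_{\mathbb P}(m)$ signs. By the law of large numbers, the fraction of misclassified points converges to $\mathcal Q(\sqrt{q\beta_1})$. □
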